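# Strategyproof Learning by Comparing Forces: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Licchavi, the learning framework of Farhadkhani, Guerraoui, Hoang and Serena, is strategyproof against a user who targets the global model. The hypotheses and the conclusion are the original ones. The proof compares the first-order conditions of two runs of the algorithm, and needs no reduction from data attacks to model attacks. The original theorem also claims strategyproofness against a user who targets somebody else's personalized model. We show that this second claim is false as stated, and we prove it with the smallest possible additive correction. The same first-order conditions give short proofs of the two other theorems of the original paper.

## 1 Introduction

People who supply training data often care about the model that is trained on it. If lying moves this model towards their own views, they have a reason to lie. A learning algorithm is *strategyproof* when it removes this reason.

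Farhadkhani, Guerraoui, Hoang and Serena [FGHS21] designed Licchavi for this purpose. It learns one global model and one local model per user, and ties them together by a penalty with bounded slope. Their main positive result, Theorem 2 of [FGHS21], assumes that the local losses are gradient-PAC\* and coordinate-wise separable. It asserts that a user who answers many queries honestly does essentially as well as with any fabricated dataset, whether they care about the global model or about a target user's local model.

The original proof has several stages. It eliminates the local models and differentiates the resulting reduced losses. It introduces a second game, in which the strategic user reports a model under an $\ell_1$ penalty. It shows, by a compactness argument and a perturbation estimate, that the two games are equivalent. Finally, it solves the second game in dimension one.

In this paper, we show that all four stages can be avoided. Along each coordinate, any report exerts on the global model a force *strictly* between $-1$ and $1$, and the global model is monotone in this force. An honest user who has many data, and who finds the global model too high, exerts a force close to $-1$. This user therefore pulls harder than any fixed lie does. One nearly optimal lie per coordinate and per direction is all that we need to beat.

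**Contributions.** Our main contribution is the resulting proof of global-targeted strategyproofness, at full strength (Theorem 2). It is given completely in Sections 3.3 to 3.5. Beyond first-order optimality, its only tools are the Cauchy–Schwarz inequality and the monotonicity of the gradient of a convex function.

We do not prove the user-targeted claim as stated, because it is false. It fails for least squares in dimension one, even if any multiplicative loss is tolerated (Theorem 1(b)). The argument in [FGHS21, Appendix D] ties the target user to the global model by an absolute value, whereas Licchavi uses a smoothed absolute value. We prove the claim for the former penalty. For the latter, we determine the exact worst-case gain from lying (Theorem 3).

We also give short proofs of the negative theorem and of the crookedness theorem of [FGHS21] (Theorems 1 and 4). No result of [FGHS21] is assumed anywhere.

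**Related work.** Strategyproof rules on the line were characterized by Moulin [Mou80]. Empirical risk minimization with the absolute loss was shown to be group strategyproof in [DFP10], and convex regularizers were added in [CPPS18]. Recent work studies advice [BZ25] and optimal accuracy [HPM+26]. These results concern a single learned model, and do not cover the smoothed penalty or the personalized models of Licchavi. We know of no other proof of the theorem of [FGHS21], and of no earlier correction to it.

The closest argument to ours is due to Hossain and Shah [HS20, Lemmas 3 and 5]. In regression with bounded reports, they show that an agent's outcome increases with their report. They deduce that an agent has no profitable deviation exactly when they are satisfied or already report the appropriate extreme. We apply this pattern to forces, for which honesty itself approaches the extreme. The link between incentives and monotone gradients is classical [Roc87].

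The view of votes as bounded forces comes from [EFGH23, FGHS21], and gradient-PAC\* comes from [FGHV22]. From [FGHS21] we keep the coordinate-wise approach, Proposition 1, and the estimate in Lemma 2, which is the argument of their Lemma 4. The tilted ill-conditioned quadratic in Theorem 1(a) and the half-space bound in Theorem 4 are also their ideas. For these two results, we only shorten the analysis.

**Structure of the paper.** Section 2 recalls Licchavi and defines forces. Section 3 states the results and proves the positive ones. Section 4 treats the quadratic setting, and Section 5 concludes. The Appendix contains the counterexamples and the proof for Section 4.

## 2 Licchavi

Each user $n\in[N]$ reports a finite dataset $\mathcal D_n$ of query-answer pairs. Every dataset defines a differentiable and strongly convex local loss on $\mathbb R^d$, and we write $\mathcal L_n=\mathcal L(\cdot\mid\mathcal D_n)$. Given hyperparameters $w,\delta_c>0$, set

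$$
\sigma_n=\frac{\delta_c}{\sqrt{1+|\mathcal D_n|}},\qquad h_n(z)=\sqrt{\sigma_n^2+z^2},\qquad \varphi_n(z)=h_n'(z)=\frac{z}{\sqrt{\sigma_n^2+z^2}} .
$$

The function $\varphi_n$ is an odd increasing bijection from $\mathbb R$ to $(-1,1)$. We apply it to vectors coordinate by coordinate. Licchavi outputs the global model $\rho\in\mathbb R^d$ and the local models $\theta_1,\dots,\theta_N\in\mathbb R^d$ that minimize

$$
\sum_{n\in[N]}\mathcal L_n(\theta_n)+w\sum_{n\in[N]}\sum_{i\in[d]}h_n(\theta_{ni}-\rho_i).
$$

We call $u_n=\varphi_n(\theta_n-\rho)\in(-1,1)^d$ the *force* of user $n$.

**Proposition 1.** *The minimizer exists, is unique, and is characterized by*

$$
\nabla\mathcal L_n(\theta_n)=-w\,u_n\quad\text{for all }n,\qquad\qquad\sum_{n\in[N]}u_n=0. \tag{1}
$$

*Proof.* Every term of the objective is bounded below. On a sublevel set, the local losses thus bound each $\theta_n$, and the penalties bound each $\theta_n-\rho$. Hence a minimizer exists. Along a nontrivial segment, either some $\theta_n$ varies or every $\theta_n-\rho$ does, so the objective is strictly convex. Equation (1) says that its gradient vanishes. ∎

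## 3 Strategyproofness

### 3.1 What must be proved?

Fix a strategic user $s$, their preferred model $\theta^\dagger\in\mathbb R^d$, and the datasets of all other users. The *honest report* of $s$ consists of $m$ random queries answered with $\theta^\dagger$. A *report* is any dataset that $s$ could submit.

We abbreviate $u=u_s$. Unless stated otherwise, $\rho,\theta_n,u$ refer to the honest report, and $\rho',\theta_n',u'$ refer to another report $\mathcal D'$. The following restates Definitions 1 and 2 of [FGHS21].

**Definition 1.** Licchavi is *global-targeted $\alpha$-strategyproof* if, for every $\theta^\dagger$, all datasets of the other users and every $\varepsilon>0$, the probability of the event

$$
\forall\mathcal D',\qquad\|\rho-\theta^\dagger\|_2\le(1+\alpha)\|\rho'-\theta^\dagger\|_2+\varepsilon
$$

tends to $1$ as $m\to\infty$. It is *user-targeted $\alpha$-strategyproof* if the same holds with $\theta_t,\theta_t'$ in place of $\rho,\rho'$, for every $t\in[N]$. We omit $\alpha$ when it is $0$.

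The required number of queries may thus depend on the other users' datasets. It may not depend on $\mathcal D'$.

### 3.2 Main results

Two conditions on the losses are involved. The loss is *coordinate-wise separable* if $\mathcal L(\theta\mid\mathcal D)=\sum_i\mathcal L^i(\theta_i\mid\mathcal D)$ for every dataset $\mathcal D$. The second condition concerns honest data only.

**Definition 2** ([FGHV22]). The loss is *gradient-PAC\** if, for every $R>0$, there are $A,B>0$ and $\beta<1$ with the following property. Whenever $\|\theta^\dagger\|_2\le R$, the loss $\mathcal L_s$ of the honest report satisfies

$$
\forall\theta,\quad(\theta-\theta^\dagger)^T\nabla\mathcal L_s(\theta)\ \ge\ Am\min\{\|\theta-\theta^\dagger\|_2,\|\theta-\theta^\dagger\|_2^2\}-Bm^\beta\|\theta-\theta^\dagger\|_2
$$

with probability tending to $1$ as $m\to\infty$. We denote this event by $\mathcal E_m$.

We begin with what cannot be guaranteed.

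**Theorem 1.** *Let $\alpha\ge0$ and $w,\delta_c>0$.*

*(a) For $d=2$ and $N=3$, there is a gradient-PAC\* loss for which Licchavi is not global-targeted $\alpha$-strategyproof.*

*(b) For all $d\ge1$ and $N\ge2$, there is a gradient-PAC\* and coordinate-wise separable loss for which Licchavi is not user-targeted $\alpha$-strategyproof.*

This contains Theorem 1 of [FGHS21]. Part (b) also refutes the user-targeted half of their Theorem 2. The global-targeted half holds exactly as they state it.

**Theorem 2.** *If the loss is gradient-PAC\* and coordinate-wise separable, then Licchavi is global-targeted strategyproof.*

To repair the other half, consider a target $t\ne s$ whose loss $\mathcal L_t$ is $\mu$-strongly convex. Let $\gamma>0$ be the solution of

$$
\mu\gamma=w\,\bigl(1-\varphi_t(\gamma)\bigr). \tag{2}
$$

It exists and is unique, since on $[0,\infty)$ the left side increases from $0$ and the right side decreases from $w$ to $0$. From $\varphi_t(\gamma)=(1+\sigma_t^2/\gamma^2)^{-1/2}\ge1-\sigma_t^2/(2\gamma^2)$, we get

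$$
\gamma\le\left(\frac{w\,\delta_c^2}{2\mu\,(1+|\mathcal D_t|)}\right)^{1/3}.
$$

For $t=s$, set $\gamma=0$.

**Theorem 3.** *Let the loss be gradient-PAC\* and coordinate-wise separable.*

*(a) For every target $t$ and every $\varepsilon>0$, with probability tending to $1$ as $m\to\infty$,*

$$
\forall\mathcal D',\qquad\|\theta_t-\theta^\dagger\|_2\le\|\theta_t'-\theta^\dagger\|_2+\sqrt d\,\gamma+\varepsilon .
$$

*(b) For all values of $w,\delta_c,\mu,d$ and $|\mathcal D_t|\ge1$, there is a two-user instance in which $\sqrt d\,\gamma$ cannot be replaced by a smaller number.*

*(c) If the penalty $h_t$ of a target $t\neq s$ is replaced by the absolute value, then (a) holds with $\gamma=0$.*

### 3.3 Monotone forces

The first lemma compares two arbitrary reports of user $s$.

**Lemma 1.** *For a coordinate-wise separable loss, any two reports satisfy $(u_i-u_i')(\rho_i-\rho_i')\ge0$ for every coordinate $i$.*

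*Proof.* The other users' share of the objective along coordinate $i$ is

$$
G\bigl(r,(z_n)_{n\ne s}\bigr)=\sum_{n\ne s}\Bigl(\mathcal L^i(z_n\mid\mathcal D_n)+w\,h_n(z_n-r)\Bigr).
$$

This function is convex and does not depend on the report of $s$. By (1), its gradient at $p=(\rho_i,(\theta_{ni})_{n\ne s})$ is $(wu_i,0,\dots,0)$. Likewise, its gradient at the corresponding point $p'$ is $(wu_i',0,\dots,0)$. The lemma is the inequality $(\nabla G(p)-\nabla G(p'))^T(p-p')\ge0$. ∎

### 3.4 The honest local model

Since forces are bounded, enough honest data pin down the user's own model.

**Lemma 2.** *Let the loss be gradient-PAC\* and let $\eta>0$. For $m$ large enough, $\mathcal E_m$ implies $\|\theta_s-\theta^\dagger\|_2\le\eta/2$.*

*Proof.* Let $r=\|\theta_s-\theta^\dagger\|_2$. By (1), $\|\nabla\mathcal L_s(\theta_s)\|_2\le w\sqrt d$. On $\mathcal E_m$, the Cauchy–Schwarz inequality gives $Am\min\{r,r^2\}\le(Bm^\beta+w\sqrt d)\,r$. Hence $\min\{1,r\}\le(Bm^\beta+w\sqrt d)/(Am)$, which tends to $0$. ∎

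### 3.5 Proof of the positive result

*Proof of Theorem 2.* Let $\eta>0$. We claim that, for $m$ large enough, $\mathcal E_m$ implies

$$
\forall\mathcal D',\ \forall i,\qquad\min\{\theta_i^\dagger,\rho_i'\}-\eta\ \le\ \rho_i\ \le\ \max\{\theta_i^\dagger,\rho_i'\}+\eta. \tag{3}
$$

Fix $i$, and let $a=\inf_{\mathcal D'}\max\{\theta_i^\dagger,\rho_i'\}\ge\theta_i^\dagger$. Choose one report $\mathcal D^\circ$ whose output satisfies $\rho_i^\circ\le a+\eta$. Its force $u_i^\circ>-1$ depends neither on $m$ nor on the honest sample.

Suppose that $\mathcal E_m$ holds and that $\rho_i>a+\eta$. Since $\rho_i>\rho_i^\circ$, Lemma 1 gives $u_i\ge u_i^\circ$. Since $\rho_i>\theta_i^\dagger+\eta$, Lemma 2 gives $\theta_{si}-\rho_i\le-\eta/2$ for large $m$. Therefore

$$
-1<u_i^\circ\le u_i=\varphi_s(\theta_{si}-\rho_i)\le-\frac{\eta/2}{\sqrt{\delta_c^2/(1+m)+\eta^2/4}} .
$$

The right side tends to $-1$, so this is impossible for large $m$. Thus $\rho_i\le a+\eta$, which is the upper bound in (3) for all reports at once. The lower bound is symmetric. Taking the largest of these $2d$ thresholds on $m$ proves the claim.

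By (3), $|\rho_i-\theta_i^\dagger|\le|\rho_i'-\theta_i^\dagger|+\eta$ for every $i$. Hence $\|\rho-\theta^\dagger\|_2\le\|\rho'-\theta^\dagger\|_2+\eta\sqrt d$. Take $\eta=\varepsilon/\sqrt d$, and recall that $\mathbb P[\mathcal E_m]\to1$. ∎

The last step works for any norm that is monotone in the absolute values of the coordinates, and in particular for every $\ell_p$ norm.

### 3.6 Proof sketch of the negative result

*Sketch of proof of Theorem 1.* With quadratic losses, (1) expresses the global model and the other users' models as explicit functions of the force $u$. A liar can choose $u$ freely in $(-1,1)^d$. An honest user always pulls each coordinate of the *global* model towards $\theta^\dagger$. For (a), we make this pull along one coordinate very costly along the other. For (b), the smooth penalty leaves a gap between $\theta_t$ and $\rho$, and a liar compensates for it by pushing $\rho$ beyond $\theta^\dagger$. Appendix A gives the full proof, together with that of Theorem 3(b).

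### 3.7 Approximate strategyproofness for a target user

We now transfer (3) to the target's model through the target's own first-order condition.

*Proof of Theorem 3(a).* For $t=s$, apply Lemma 2. Let $t\ne s$, and assume (3) with $\eta=\varepsilon/\sqrt d$. Fix a report and a coordinate. We drop the index $i$, and place the origin at $\theta_i^\dagger$. It suffices to show that $\Delta=|\theta_t|-|\theta_t'|$ is at most $\gamma+\eta$.

Suppose that $\Delta>\gamma+\eta$. By symmetry, assume $\theta_t>0$. Then $\theta_t\ge\Delta$ and $\theta_t-\theta_t'\ge\Delta$. Strong convexity and (1) give

$$
0<\mu\Delta\le w\,\bigl(\varphi_t(\rho-\theta_t)-\varphi_t(\rho'-\theta_t')\bigr). \tag{4}
$$

By monotonicity of $\varphi_t$, we get $\rho-\theta_t\ge\rho'-\theta_t'$, and so $\rho\ge\rho'+\Delta>\rho'+\eta$. The upper bound in (3) then forces $\rho\le\eta$. Hence $\rho-\theta_t\le\eta-\Delta<-\gamma$. The right side of (4) is thus at most $w(1-\varphi_t(\gamma))=\mu\gamma$, which contradicts $\Delta>\gamma$. ∎

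*Proof of Theorem 3(c).* The minimizer still exists, and it is still unique because $h_s$ is strictly convex. Equation (1) holds with $u_t$ a subgradient of $\|\cdot\|_1$ at $\theta_t-\rho$. In Lemma 1, the two gradients become subgradients of $G$, which obey the same inequality. So (3) holds as before.

Now repeat the proof of (a) with $\gamma=0$, reading the two values of $\varphi_t$ in (4) as subgradients of $|\cdot|$. We reach $\rho-\theta_t<0$. The first subgradient is then $-1$ and the second is at least $-1$, which contradicts (4). ∎

## 4 The Quadratic Setting

To model a large population, [FGHS21] replace the other users by a positive definite matrix $S$, and let user $s$ report a model $\theta$. The output $\rho(\theta)$ minimizes $\|\rho-\theta\|_1+\rho^TS\rho$. They bound the gain from lying by

$$
\mathrm{Crooked}(S)=\sup_{x\ne0}\ \inf_{\substack{\operatorname{sgn}y=\operatorname{sgn}x\\ x^TSy>0}}\ \frac{\|x\|_2\,\|Sy\|_2}{x^TSy}-1 .
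$$

Signs are taken coordinate-wise, with $\operatorname{sgn}0=0$. We have made explicit the positivity of the denominator, which the original argument also requires.

**Theorem 4.** *For all $\theta^\dagger,\theta'\in\mathbb R^d$, we have $\|\rho(\theta^\dagger)-\theta^\dagger\|_2\le(1+\mathrm{Crooked}(S))\,\|\rho(\theta')-\theta^\dagger\|_2$.*

*Sketch of proof.* The honest force is extreme on every coordinate where the output misses $\theta^\dagger$. Comparing it with any other force confines all achievable outputs to a half-space, with no need to classify the faces of the achievable set. Appendix B gives the full proof.

## 5 Conclusion

Licchavi protects the global model because honesty eventually pulls harder than any fixed lie, and because, for separable losses, the output is monotone in the pull. Personalized models are protected only up to the additive term $\sqrt d\,\gamma$. This term is the exact worst-case cost of smoothing the penalty. For a fixed $\mu$, it vanishes as $\delta_c\to0$ or as the target user's dataset grows.

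# Appendix

## A Proof of the negative results

### A.1 The counterexamples

We use least squares. A query is an invertible $d\times d$ matrix $\mathcal Q$, an answer is a vector $\mathcal A\in\mathbb R^d$, and

$$
\mathcal L(\theta\mid\mathcal D)=\frac12\sum_{(\mathcal Q,\mathcal A)\in\mathcal D}\|\mathcal Q\theta-\mathcal A\|_2^2 .
$$

Repeated pairs are counted with multiplicity (equivalently, queries carry serial numbers). The empty dataset gets the loss $\frac12\|\theta\|_2^2$. All these losses are differentiable and strongly convex. If only diagonal queries are allowed, they are also coordinate-wise separable.

A random query is a diagonal matrix of random signs, and its honest answer is $\mathcal Q\theta^\dagger$. The honest loss is then $\frac m2\|\theta-\theta^\dagger\|_2^2$. So Definition 2 holds with $A=B=1$ and $\beta=0$.

Let $M$ be positive definite, and let $\mathbf 1=(1,\dots,1)$. Give every user $t\ne s$ the same dataset, made of $k\ge1$ copies of $(\mathcal Q,\mathcal QM\mathbf 1)$, where $\mathcal Q=\bigl(\frac{w}{k(N-1)}M^{-1}\bigr)^{1/2}$. This query is diagonal when $M$ is, and

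$$
\nabla\mathcal L_t(\theta)=\frac{w}{N-1}\,\bigl(M^{-1}\theta-\mathbf 1\bigr).
$$

**Lemma 3.** *In this instance, the following hold.*

*(i) Any report with force $u$ yields, for every $t\ne s$,*

$$
\theta_t=M(\mathbf 1+u),\qquad\rho=\theta_t+\varphi_t^{-1}\Bigl(\frac{u}{N-1}\Bigr). \tag{5}
$$

*(ii) Every $u\in(-1,1)^d$ is the force of a report with one diagonal query.*

*(iii) For the honest report with $m\geq 1$, each $u_i$ has the sign of $\theta_i^\dagger-\rho_i$.*

*Proof.* (i) By uniqueness of the minimizer, all users $t\ne s$ have the same model. So (1) gives $u_t=-u/(N-1)$, and then $M^{-1}\theta_t-\mathbf 1=u$. The formula for $\rho$ follows from the definition of $u_t$.

(ii) Define $\theta_t$ and $\rho$ by (5). Let $\theta_s=\rho+\varphi_s^{-1}(u)$, with $\sigma_s=\delta_c/\sqrt2$. If $s$ reports the single pair $(I,\theta_s+wu)$, then these models satisfy (1), so they are the output.

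(iii) By (1), $m(\theta_s-\theta^\dagger)=-wu$. Hence $\theta^\dagger-\rho=wu/m+\varphi_s^{-1}(u)$, and both terms have the signs of $u$. ∎

### A.2 Targeting the global model

*Proof of Theorem 1(a).* Take $d=2$, $N=3$, $K>0$, and

$$
\theta^\dagger=(0,1),\qquad M=\begin{pmatrix}2K^2&K\\K&1\end{pmatrix}.
$$

Write $v=\mathbf 1+u$, whose coordinates are positive. By (5), $\rho=Mv+e$, where $e=\varphi_t^{-1}(u/2)$ has the signs of $u$. Since $\varphi_t^{-1}(1/2)=\sigma_t/\sqrt3$, we have $\|e\|_2\le\delta_c$. By Lemma 3(ii), a liar can make $\|Mv\|_2\le1$, and thus obtain $\|\rho'-\theta^\dagger\|_2\le2+\delta_c$.

Under the honest report, $(Mv)_2\ge1$. Otherwise $v_2<1$, so $u_2<0$ and $e_2<0$. This gives $\rho_2<1=\theta_2^\dagger$ with $u_2<0$, against Lemma 3(iii). Since $(Mv)_1\ge K(Mv)_2$, every honest sample therefore satisfies

$$
\|\rho-\theta^\dagger\|_2\ge\rho_1\ge K-\delta_c .
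$$

For $K>\delta_c+(1+\alpha)(2+\delta_c)+1$, Definition 1 fails with $\varepsilon=1$. ∎

### A.3 Targeting a user

*Proof of Theorems 1(b) and 3(b).* Allow only diagonal queries. Take $\theta^\dagger=0$ and $M=\frac{w}{\mu(N-1)}I$, so that $\mathcal L_t$ is $\mu$-strongly convex. By Lemma 3(ii), a liar can choose a force arbitrarily close to $-\mathbf 1$. Hence, by (5),

$$
\inf_{\mathcal D'}\|\theta_t'-\theta^\dagger\|_2=0. \tag{6}
$$

Now consider the honest report and a coordinate $i$. If $\rho_i\le0$, then Lemma 3(iii) gives $u_i\ge0$, and (5) gives $\rho_i>0$, a contradiction. So $\rho_i>0$, and (5) yields

$$
\mu\theta_{ti}=\frac{w(1+u_i)}{N-1}=\frac{w}{N-1}+w\,\varphi_t(\rho_i-\theta_{ti})>\frac{w}{N-1}-w\,\varphi_t(\theta_{ti}).
$$

The function $z\mapsto\mu z+w\varphi_t(z)$ is an increasing bijection of $\mathbb R$ that vanishes at $0$. Let $\gamma_N>0$ be the point where it equals $w/(N-1)$. We have shown that $\theta_{ti}>\gamma_N$ for every $i$. Thus

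$$
\|\theta_t-\theta^\dagger\|_2>\sqrt d\,\gamma_N
$$

for every $m\ge1$ and every honest sample. Together with (6), this violates Definition 1 for every $\alpha$ and every $\varepsilon<\sqrt d\,\gamma_N$, which proves Theorem 1(b).

For $N=2$, the number $\gamma_N$ is the solution $\gamma$ of (2). Since $k=|\mathcal D_t|\geq 1$ was arbitrary, this proves Theorem 3(b). ∎

## B Proof for the quadratic setting

*Proof of Theorem 4.* Let $\rho=\rho(\theta^\dagger)$, $\rho'=\rho(\theta')$ and $x=\theta^\dagger-\rho$. We may assume $x\ne0$. By optimality, $2S\rho$ and $2S\rho'$ lie in $[-1,1]^d$, and $(2S\rho)_i=\operatorname{sgn}x_i$ whenever $x_i\ne0$.

Take any $y$ with $\operatorname{sgn}y=\operatorname{sgn}x$ and $x^TSy>0$. Then $2y^TS\rho=\|y\|_1\ge2y^TS\rho'$, and so

$$
x^TSy\le(\theta^\dagger-\rho')^TSy\le\|\theta^\dagger-\rho'\|_2\,\|Sy\|_2 .
$$

Multiply by $\|x\|_2/(x^TSy)$, and take the infimum over $y$. ∎
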